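\documentclass{article}
\usepackage[margin=32truemm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mX}{\bm{X}}
\newcommand{\mZ}{\bm{Z}}
\newcommand{\mW}{\bm{W}}
\newcommand{\SA}{\mathcal{F}^{(SA)}}
\newcommand{\FF}{\mathcal{F}^{(FF)}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{How Much Self-Attention Does a Transformer Need\\ to Be a Robust Universal Approximator?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
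One rank-one self-attention layer between two feed-forward networks is a universal approximator in $L^p$. We show that such a network cannot in general be as stable as its target, and we determine how much attention stability requires. Consider Transformers on $n$ tokens of dimension $d$, with embedding dimension $m$ and feed-forward networks of unlimited size. Let $R$ be the total attention rank, that is, layers times heads times head size. For every $k\geq1$, the threshold for approximating all smooth sequence-to-sequence maps together with their first $k$ derivatives is
\[
R\cdot\min(R,m)^k\;\asymp\;n^k d^{k+1},
\]
with constants depending only on $k$. The lower bound holds at every depth. The upper bound holds once the depth and $m/d$ exceed a constant. The case $k=1$ is also the threshold for approximating $1$-Lipschitz maps in $L^p$ by $1$-Lipschitz Transformers, so at constant depth robust universality costs width $\Theta(d\sqrt n)$. We also prove a law of robustness for narrower Transformers with bounded weights. Finally, we answer a question of Kajitsuka and Sato: their one-layer Transformer is not universal without its quantization layer.
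\end{abstract}

\section{Introduction}
A Transformer \citep{vaswani} alternates feed-forward networks, which process each token separately, with self-attention, which moves information between tokens. Large feed-forward networks can approximate any continuous token-wise map. The universal approximation problem for Transformers is therefore a question about how much attention is needed.

When only the values of the target matter, very little is needed. \citet{yun} proved universality in $L^p$ with many attention layers, and \citet{kajitsuka} reduced this to one layer with one head of rank one. Both proofs quantize the tokens, compress the quantized sequence into a context id, and look up the answer.

The networks obtained in this way resemble step functions. They are flat on most of the domain and extremely steep on the rest, even for a linear target. One would like an approximant of a stable map to be stable. One also needs correct input derivatives when gradients are propagated through the model, or when it represents an energy or the solution of a differential equation. Approximation of derivatives was recently achieved by \citet{defeo}, whose construction lets every token read the entire input. It uses total attention rank at least $nd$, and either embedding dimension at least $nd$ or a depth that grows with the accuracy.

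In this work we determine the true cost, simultaneously in depth, width and rank. It lies strictly between these two extremes. Our contributions are the following.
\begin{enumerate}
\item If $R\min(R,m)^k\ll n^kd^{k+1}$, there is a polynomial whose derivatives up to order $k$ are missed by every Transformer at every input (Theorem~\ref{thm:lower}). Nothing is assumed about the weights or the size of the feed-forward networks.
\item This bound is attained up to a factor depending only on $k$ (Theorem~\ref{thm:upper}). In particular, constant depth and embedding dimension $O(dn^{k/(k+1)})$ suffice, although for long sequences no token has room for the input.
\item The threshold for robust universality in $L^p$ is $R\min(R,m)\asymp nd^2$ (Corollary~\ref{cor:robust}). For narrow Transformers with bounded weights, the Lipschitz constant must be polynomially large even at constant accuracy (Theorem~\ref{thm:law}).
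\item The quantization layer of \citet{kajitsuka} cannot be removed, for any fixed number of heads (Theorem~\ref{thm:quant}). This settles the problem posed in their conclusion.
\end{enumerate}

\subsection{Related Works}
\textbf{Universal approximation theorems.}
Feed-forward networks approximate functions together with their derivatives \citep{hornik,pinkus}. \citet{kolmogorov} wrote every continuous function as a superposition of univariate functions and sums, and we use his shifted grids. \citet{hilbert} and \citet{vitushkin} observed that counting obstructs exact superpositions by analytic or smooth functions of fewer variables. \citet{abelson} used derivatives to bound the communication in smooth distributed computations. Our lower bound is a count of Taylor coefficients in this tradition. Our upper bound shows that, for approximation, this count is the only obstruction up to a constant. Universality under a Lipschitz constraint was studied by \citet{anil}. The law of robustness of \citet{bubeck} bounds the Lipschitz constant in terms of the number of parameters. Theorem~\ref{thm:law} follows their pattern of a net and a union bound, but does not count feed-forward parameters.

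\textbf{Expressive capacity of Transformers.}
Contextual mappings were developed by \citet{yun}, \citet{kim} and \citet{kajitsuka}. Uniform approximation of values was proved by \citet{alberti} and \citet{jiao}, and \citet{jiang} applied Kolmogorov's theorem to Transformers. For contexts of arbitrary length, \citet{furuya25} fix the width and let the depth grow, while \citet{furuya26} use one attention layer of growing width. None of these results controls derivatives. The closest work is that of \citet{defeo}, discussed above. On the negative side, \citet{bhojanapalli}, \citet{sanford23} and \citet{yu} bound the rank or the number of heads of a single layer, and \citet{chen} treat several causal layers at bounded precision. Our lower bounds cover unmasked attention of any depth over the reals. Finally, \citet{sanford24} simulated parallel computation by attention. We borrow two further devices from that area: assigning tuples of blocks to processors \citep{afrati,dolev}, and cutting a computation into phases \citep{hong}.

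\section{Preliminaries}
\subsection{Notation}
We write $[a]=\{1,\dots,a\}$. An input is a matrix $\mX\in\Omega=[-1,1]^{d\times n}$ whose $n\geq2$ columns $\mX_{:,i}$ are the tokens. We put $N=nd$ and also regard $\mX$ as a vector $x\in\R^N$. The norm $\|\cdot\|$ and the inner product of vectors, matrices and tensors are the Euclidean (Frobenius) ones. The Lipschitz constant of $g$ on $\Omega$ is $\Lip(g)$, the tensor of its derivatives of order $l$ is $D^lg$, and
\[
\|g\|_{C^k}=\max_{0\leq l\leq k}\ \max_{x\in\Omega}\|D^lg(x)\|.
\]
Smooth means $C^\infty$. The floor of a vector is taken entrywise, and a scalar added to a vector is added to every entry.

\subsection{Transformer block}
A self-attention layer with $h$ heads of size $s$ maps $\mZ\in\R^{m\times n}$ to
\[
\SA(\mZ)=\mZ+\sum_{a=1}^h\mW^{(O)}_a\bigl(\mW^{(V)}_a\mZ\bigr)\,
\sigma_S\Bigl[\bigl(\mW^{(K)}_a\mZ\bigr)^\top\bigl(\mW^{(Q)}_a\mZ\bigr)\Bigr].
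\]
Here $\sigma_S$ is the column-wise softmax, $\mW^{(V)}_a,\mW^{(K)}_a,\mW^{(Q)}_a\in\R^{s\times m}$ and $\mW^{(O)}_a\in\R^{m\times s}$. We assume $hs\leq m$, except in Section~\ref{sec:quant}. The usual choice in practice is $hs=m$.

A feed-forward layer $\FF$ applies $z\mapsto z+\mW^{(2)}\sigma(\mW^{(1)}z+b^{(1)})+b^{(2)}$ to each column. Its hidden dimension is arbitrary. The activation $\sigma$ is a fixed smooth function that is not a polynomial, such as GELU. ReLU is treated in Appendix~\ref{app:relu}. The class $\cT(L,h,s,m)$ consists of the maps
\[
g=\mathcal P\circ\FF_L\circ\SA_L\circ\cdots\circ\FF_1\circ\SA_1\circ\FF_0\circ\mathcal E ,
\]
where $\mathcal E$ is a token-wise linear map $\R^d\to\R^m$ plus a positional encoding, and $\mathcal P$ is a token-wise linear map $\R^m\to\R^d$.

The lower bounds hold for a larger class $\cT^+(L,h,s,m)$. In it, each token may apply its own arbitrary smooth map before, between and after the $L$ attention layers. We call
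\[
R=Lhs\qquad\text{and}\qquad\mu=\min(R,m)
\]
the \emph{total rank} and the \emph{effective width}. A token receives $R$ real numbers through attention during a forward pass.

\section{Derivatives Determine the Amount of Attention}
\subsection{Problem setting}
\begin{dfn}[Universality]
A class of maps $\Omega\to\R^{d\times n}$ is \emph{$C^k$-universal} if it is dense in $C^k(\Omega;\R^{d\times n})$. For $1\leq p\leq\infty$, it is \emph{robustly universal in $L^p$} if for every $f$ with $\Lip(f)\leq1$ and every $\epsilon>0$ it contains a map $g$ with $\Lip(g)\leq1$ and $\|f-g\|_{L^p}<\epsilon$.
\end{dfn}
Robust universality constrains only the input--output map, and places no condition on individual layers.

\subsection{Background}
A contextual mapping lets one real number identify a whole quantized sequence. It does so at the expense of the derivative: to first order, one number responds to only one direction of change in the input. Sending the whole input to every token avoids the problem, but costs about $nd$ numbers per token. This raises the following question.

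\medskip\noindent
\textbf{Which combinations of depth, width and rank allow a Transformer to approximate every map together with its derivatives?}
\medskip

The answer can be guessed by counting. A token that holds $\mu$ numbers and emits $R$ numbers controls about $R\mu^k$ Taylor coefficients of order at most $k$. The target has about $N^{k+1}$ of them, which suggests the condition $nR\mu^k\gtrsim N^{k+1}$. Section~\ref{sec:lower} proves that it is necessary. Sufficiency is less evident, because the count concerns one input, whereas the coefficients of the target vary with all $N$ coordinates. Section~\ref{sec:upper} shows that this variation costs only a constant factor.

\subsection{Self-attention below the threshold}\label{sec:lower}
\begin{thm}\label{thm:lower}
Let $k\geq1$ and $c_k=1/(12\cdot3^k\,k!)$. If $R\mu^k<c_k\,n^kd^{k+1}$, there is a polynomial map $f$ of degree at most $k$ such that
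\[
\max_{1\leq l\leq k}\bigl\|D^lg(x)-D^lf(x)\bigr\|\geq1
\qquad\text{for all }g\in\cT^+(L,h,s,m)\text{ and all }x\in\Omega .
\]
In particular, $\cT^+(L,h,s,m)$ is not $C^k$-universal.
\end{thm}
The proof is in Appendix~\ref{app:lower}. Since the error occurs at every input, density also fails in every Sobolev norm of order $k$. Permutation equivariant targets do not escape the bound. Indeed, we may cut $f$ off outside a small ball around a sequence of distinct tokens and extend it equivariantly, which keeps the error on a smaller ball.

\subsection{Self-attention above the threshold}\label{sec:upper}
\begin{thm}\label{thm:upper}
For every $k\geq1$ there is a constant $C_k$, depending only on $k$, such that $\cT(L,h,s,m)$ is $C^k$-universal whenever
\[
R\mu^k\geq C_k\,n^kd^{k+1},\qquad L\geq C_k,\qquad m\geq C_k\,d .
\]
The query and key matrices can be taken of rank one. Only the feed-forward layers depend on the target and the accuracy.
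\end{thm}

Table~\ref{tab} lists three special cases. We outline the argument here and give the full proof in Appendices~\ref{app:upper} and~\ref{app:technical}.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Architecture & Resource & Robust, or $C^1$ & $C^k$\\ \hline
$L$ a large constant, $hs=m$ & width $m$ & $d\sqrt n$ & $d\,n^{k/(k+1)}$\\
$h=s=1$, $m$ unrestricted & depth $L$ & $d\sqrt n$ & $d\,n^{k/(k+1)}$\\
$m/d$ a large constant, $hs=m$ & depth $L$ & $n$ & $n^k$\\ \hline
\end{tabular}
\caption{The least resource that gives universality, up to constant factors.}\label{tab}
\end{table}

\begin{proof}[Proof Overview]
Partition the $N$ coordinates into blocks $I_1,\dots,I_B$ of size at most $b$. An \emph{array} is a list of $B$ vectors that depend on $x$, each of dimension at most $8b$. The input array is $(x_{I_J})_{J\in[B]}$. A \emph{step} takes $\ell\leq2k+1$ earlier arrays $Z^1,\dots,Z^\ell$, not necessarily distinct, and forms the array
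\begin{equation}\label{eq:step}
Y_J=\sum_{\gamma:\ o(\gamma)=J}\Phi_\gamma\bigl(Z^1_{a_1(\gamma)},\dots,Z^\ell_{a_\ell(\gamma)}\bigr),\qquad J\in[B].
\end{equation}
Here $\gamma$ ranges over at most $B^{k+1}$ \emph{gates}, each $\Phi_\gamma$ is smooth, and the addresses $o(\gamma),a_1(\gamma),\dots,a_\ell(\gamma)\in[B]$ do not depend on $x$. The core of the proof is the following superposition theorem.

\begin{lem}[Smooth superposition]\label{lem:super}
Let $k\geq1$, $f\in C^k(\Omega;\R^N)$ and $\epsilon>0$. There is a map $g$ with $\|f-g\|_{C^k}<\epsilon$ whose array $(g(x)_{I_J})_{J\in[B]}$ is computed on $\Omega$ in six steps.
\end{lem}

A Transformer evaluates $n$ gates at a time, one at each token. Taking $b$ proportional to $\mu$ then gives Theorem~\ref{thm:upper}.

To prove the lemma, we glue Taylor polynomials on $2N$ shifted grids, so that every input lies well inside a cell of many of the grids. Done directly, this takes $B^{k+2}$ gates: one for each group of grids, output block and $k$-tuple of input blocks. Two observations save a factor $B$.

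First, the coefficients of order $k$ need only low accuracy, so they can be read from a separate, coarser family of grids. We label the coarse cells with output coordinates in such a way that every input lies well inside a cell of each label. A coarse grid then serves one output coordinate at a time, instead of all $N$.

Second, these coefficients multiply the moments of order $k$ of the fine cell corners. The corners are vertices of a single simplex, so all their moments can be recovered from their mean. A gate therefore needs $O(kb)$ numbers to know all the moments on its $k$ blocks.
\end{proof}

\begin{rem}[Superpositions of few variables]
For $b=1$, Lemma~\ref{lem:super} approximates every $C^k$ map on $\Omega$ by sums and $O(N^{k+1})$ smooth functions of $O(k)$ variables. This is the order of the number of Taylor coefficients at one point.
\end{rem}

\section{Applications to Approximation in $L^p$}
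\subsection{Robust universal approximation}
\begin{cor}[The price of robustness]\label{cor:robust}
Let $1\leq p\leq\infty$. If $R\mu<nd^2/144$, then $\cT^+(L,h,s,m)$ is not robustly universal in $L^p$, and it fails already on a linear isometry. If $R\mu\geq C_1nd^2$, $L\geq C_1$ and $m\geq C_1d$, then $\cT(L,h,s,m)$ is robustly universal in $L^p$.
\end{cor}
For $hs=m$ the threshold reads $Lm^2\asymp nd^2$. Thus the number of attention parameters must be linear in the sequence length, and larger feed-forward networks cannot compensate. For single-head rank-one attention, the one layer of \citet{kajitsuka} becomes $\Theta(d\sqrt n)$ layers.

\subsection{A law of robustness}
Under a bound on the weights, the loss of robustness can be quantified. Let $m\geq d$ and $\Lambda\geq nm$. Call $g\in\cT^+(L,h,s,m)$ \emph{$\Lambda$-bounded} if its attention weight matrices have operator norm at most $\Lambda$, its token-wise maps are $\Lambda$-Lipschitz, and its hidden tokens have norm at most $\Lambda$ on $\Omega$.

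\begin{thm}\label{thm:law}
Let $U\in\R^{N\times N}$ be a Haar-random orthogonal matrix, and let $\E$ denote the mean over uniform $x\in\Omega$. With probability at least $1-e^{-n}$, every $\Lambda$-bounded $g\in\cT^+(L,h,s,m)$ with $\E\|g(x)-Ux\|^2\leq\frac12\E\|Ux\|^2$ satisfies
\[
\Lip(g)\ \geq\ \frac{\E\|Dg(x)\|}{\sqrt N}\ \geq\ \frac{c\,d\sqrt n}{Lm\sqrt{\log\Lambda}},
\]
where $c>0$ is an absolute constant.
\end{thm}
For the target, the first two quantities equal $1$. A narrow Transformer that explains only half of its variance must be far more sensitive, even on average.

\subsection{The quantization layer cannot be removed}\label{sec:quant}
\citet{kajitsuka} proved that networks $\FF\circ\SA\circ\FF$ with $m=d$ and one head approximate all continuous permutation equivariant maps in $L^p$. They asked whether $\FF\circ\SA$ suffices. Derivatives answer this question too, although none appears in it.

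\begin{thm}\label{thm:quant}
Let $\varphi\in C^1(\R)$ be such that $\varphi'$ is nowhere differentiable. Let $f$ be the permutation equivariant map all of whose entries equal $\sum_{i=1}^N\varphi(x_i)$. Fix any $h,s,m$ with $\min(m,d+hs)<nd$. Then
\[
\inf\bigl\|f-\mathcal G\circ\SA\circ\mathcal E\bigr\|_{L^1}>0,
\]
where the infimum is over all weights, all positional encodings and all continuous token-wise maps $\mathcal G$.
\end{thm}
For $m=d$ the hypothesis holds for every fixed number of heads, so universality fails in every $L^p$. The condition is nearly sharp: with positional encodings, one block with $hs=nd$ and $m=nd+O(d)$ is universal \citep{defeo}.

\section{Conclusions}
We determined, up to a constant depending only on $k$, the attention that a Transformer needs in order to approximate maps with their first $k$ derivatives. The case $k=1$ is the price of robust approximation in $L^p$. Universality with a fixed small amount of attention therefore requires instability, while a width sublinear in the sequence length is enough to avoid it.

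Several questions remain. The hard targets in Theorems~\ref{thm:lower} and~\ref{thm:law} are generic rather than explicit. Theorem~\ref{thm:upper} uses positional encodings and unmasked attention, and it does not bound the size or the weights of the feed-forward networks. We also do not know whether Theorem~\ref{thm:law} holds without the bound $\Lambda$.

\appendix
\section{Proof of Main Results}
A set or map is \emph{definable} if it is given by a first-order formula over $(\R,+,\cdot,<,\exp)$ with real constants. Softmax attention and its derivatives are definable. We use the following published results.
\begin{enumerate}
\item[(F1)] This structure is o-minimal \citep{wilkie}. Hence the closure of the image of a definable map on $\R^D$ has dimension at most $D$, and every definable family of nonempty sets has a definable choice function \citep[Chapters 4 and 6]{dries}.
\item[(F2)] For a definable family of uniformly bounded sets of dimension $N$, there is a constant $C$ such that each set is the union of the images of at most $C$ maps of class $C^2$ on $(0,1)^N$, with first and second derivatives bounded by $C$ \citep[Section 5]{pila}.
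\item[(F3)] One-hidden-layer networks with a smooth nonpolynomial activation approximate every smooth map in $C^k$ on compact sets \citep[Theorem 4.1]{pinkus}. Applying this to the map minus the identity gives the same statement for $\FF$.
\item[(F4)] For a Haar-random orthogonal $N\times N$ matrix $U$, a fixed matrix $A$ and $t>0$, we have $\Pr[\langle U,A\rangle>t\|A\|]\leq2e^{-cNt^2}$ with an absolute constant $c>0$ \citep[Chapter 5]{meckes}.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $\cJ_k$ be the closure of $\{D^kg(x):g\in\cT^+(L,h,s,m),\ x\in\Omega\}$. It is a cone, since the last token-wise maps can be rescaled.

\begin{lem}\label{lem:dim}
If $\mu\geq d$, then $\cJ_k$ is contained in a closed definable set of dimension at most $12\cdot3^k\,nR\mu^k$. If $\mu<d$, then the matrix that swaps the first two tokens has distance at least $1$ from $\cJ_1$.
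\end{lem}
\begin{proof}
The output at token $1$ is a smooth function of $\mX_{:,1}$ and the $R$ head outputs received there. It is also a smooth function of a vector in $\R^m$. So the block $\partial g_{:,1}/\partial\mX_{:,2}$ has rank at most $\mu$. If $\mu<d$, this block is singular and has distance at least $1$ from the identity.

Now let $\mu\geq d$. Since $hs\leq\mu\leq R$, we can cut the layers into at most $2R/\mu+1\leq3R/\mu$ consecutive \emph{phases} of at most $\lfloor\mu/(hs)\rfloor$ layers each. If $R\leq m$ there is one phase, and otherwise $\mu=m$. In both cases a token enters and leaves each phase with a vector of dimension at most $\mu$, where we count the input and the output as such vectors.

During a phase, a token receives at most $\mu$ numbers from the heads. It produces at most $4\mu$ numbers: its queries, keys and values, and the vector with which it leaves. Each produced number is a smooth function of the entering vector and of the numbers received earlier in the phase, hence of at most $2\mu$ variables. Fix $g$ and $x$. List the Taylor coefficients of orders $0,\dots,k$ of all these functions, at the points where the forward pass evaluates them. The list has length
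\[
D\leq n\cdot\frac{3R}{\mu}\cdot4\mu\cdot\binom{2\mu+k}{k}\leq12nR(2\mu+1)^k\leq12\cdot3^k\,nR\mu^k .
\]

Apply the chain rule layer by layer. It expresses $D^kg(x)$ as a fixed polynomial in the listed coefficients and in the partial derivatives of the map from queries, keys and values to head outputs. These partial derivatives are evaluated at the queries, keys and values, which are coefficients of order zero in the list. Thus $D^kg(x)$ is the image of the list under a definable map on $\R^D$ that depends on neither $g$ nor $x$. Now apply (F1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\mu<d$, let $f$ swap the first two tokens. Otherwise, note that the space of $k$-th derivative tensors of maps $\R^N\to\R^N$ has dimension
\[
N\binom{N+k-1}{k}\geq\frac{N^{k+1}}{k!}>12\cdot3^k\,nR\mu^k .
\]
By Lemma~\ref{lem:dim}, it contains a tensor outside the closed cone $\cJ_k$. A multiple $A$ of this tensor has distance at least $1$ from $\cJ_k$. Let $f$ be the homogeneous polynomial with $D^kf\equiv A$.
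\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
We group the tokens into $B=\lceil n/e\rceil$ blocks of at most $e$ tokens, where $e\in[n]$ is chosen at the end. Put $b=ed$ and $r=\min(hs,b)$. It suffices to approximate in $C^k$ the map given by Lemma~\ref{lem:super}.

\textbf{The attention layer.}
The map $\mathcal E$ appends the position $i$ and zeros to token $i$, and $\mathcal P$ reads the first $d$ coordinates. All layers use the same attention $\SA$, which acts on columns of the form $(i,q_i,\kappa_i,v_i,0,S_i)$, padded with zeros. Here $q_i$ and $\kappa_i$ are scalars, $v_i$ and $0$ lie in $\R^r$, and $S_i$ is the memory of the token. Every head reads $q_i$ as its query and $\kappa_i$ as its key, through matrices with one nonzero row. The heads divide the $r\leq hs$ coordinates of $v$ among themselves and write into the zero slot, which then holds
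\begin{equation}\label{eq:att}
\sum_je^{q_i\kappa_j}v_j\Big/\sum_je^{q_i\kappa_j}.
\end{equation}

\textbf{Available states.}
A \emph{state} is a list $S=(S_1,\dots,S_n)$ of smooth vector-valued functions of $x\in\Omega$. Call it \emph{available after $l$ layers} if, for all smooth $\Psi_1,\dots,\Psi_n$ with values in $\R^m$, the map $(\Psi_i(S_i))_{i\in[n]}$ is a $C^k$ limit of networks $\FF_l\circ\SA\circ\cdots\circ\SA\circ\FF_0\circ\mathcal E$.

Composition of smooth maps is continuous in $C^k$ on compact sets. Hence availability is preserved by smooth token-wise maps and by $C^k$ limits. A family $(\Psi_i)$ is a single smooth map of any column that contains $i$. So (F3) shows that $(\mX_{:,i})_i$ is available after $0$ layers.

Suppose that $S$ is available after $l$ layers and has dimension at most $m-2r-3$. Let $v_i\in\R^r$ be a smooth function of $S_i$, and let $q_i,\kappa_i$ be constants. Then the columns $(i,q_i,\kappa_i,v_i,0,S_i)$ are a $C^k$ limit of $l$-layer networks. Apply $\SA$ and then (F3). The denominator in \eqref{eq:att} depends only on $i$, so the next token-wise map can cancel it. Therefore $(S_i,\sum_je^{q_i\kappa_j}v_j)_i$ is available after $l+1$ layers. In particular, so is $S$, and surplus layers do no harm.

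\textbf{Routing.}
Let $a,a':[n]\to\Z$ be addresses, and take $q_i=\lambda^{2a(i)-1}$ and $\kappa_j=-\lambda^{-2a'(j)}$. As $\lambda\to\infty$, the constant $e^{q_i\kappa_j}$ tends to $1$ if $a'(j)\geq a(i)$, and to $0$ otherwise. Repeating this with $a+1$ in place of $a$ and subtracting, we deliver
\[
\sum_{j:\ a'(j)=a(i)}v_j
\]
to every token $i$ in two layers. For vectors of dimension at most $8b$, this \emph{routing} takes at most $2\lceil8b/r\rceil\leq18(1+b/(hs))$ layers.

\textbf{Simulating the six steps.}
Token $J\in[B]$ stores the $J$-th vector of every array. One routing builds the input array: each token writes its entries into its own slot of a vector in $\R^b$ and sends it to the index of its block. One routing distributes the output array at the end.

To perform a step \eqref{eq:step}, process its gates in batches of at most $n$, one per token. A batch uses at most $2k+1$ routings to fetch the arguments, a token-wise map to evaluate $\Phi_\gamma$, and one routing to add the results to the vectors $Y_J$. Idle tokens send zero. A token stores seven array entries and $O(k)$ temporary vectors. Hence there is a constant $K=K(k)\geq1$ such that the construction fits whenever
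\begin{equation}\label{eq:budget}
m\geq Kb\qquad\text{and}\qquad L\geq K\Bigl(1+\frac{B^{k+1}}n\Bigr)\Bigl(1+\frac b{hs}\Bigr).
\end{equation}

\textbf{Choice of the block size.}
Let $C_k=4K(16K)^{k+1}$. The hypotheses give $m\geq4Kd$ and $R^{k+1}\geq C_kd^{k+1}$, so $\mu\geq4Kd$. Put $e=\min(n,\lfloor\mu/(4Kd)\rfloor)$. Then $Kb\leq\mu/4$, which gives $m\geq Kb$ and
\[
K\Bigl(1+\frac b{hs}\Bigr)\leq\frac L4+\frac R{4hs}=\frac L2 .
\]
If $e=n$, then $B=1$ and \eqref{eq:budget} follows. Otherwise $e\geq\mu/(8Kd)$, so $B\leq2n/e\leq16KN/\mu$. Since $1+b/(hs)\leq2\mu/(hs)$, we obtain
\[
K\,\frac{B^{k+1}}n\Bigl(1+\frac b{hs}\Bigr)\leq2K(16K)^{k+1}\,L\,\frac{n^kd^{k+1}}{R\mu^k}\leq\frac L2 ,
\]
and \eqref{eq:budget} follows again.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:robust}}
\begin{proof}
Suppose that $R\mu<nd^2/144$. The orthogonal group has dimension $N(N-1)/2\geq N^2/4>36nR\mu$. So in either case of Lemma~\ref{lem:dim} there is an orthogonal matrix $U\notin\cJ_1$.

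Assume that $1$-Lipschitz maps $g_t\in\cT^+$ converge to $x\mapsto Ux$ in $L^p$. By equicontinuity they converge uniformly. Integrating along coordinate lines gives $\E\,Dg_t\to U$. Also $\|Dg_t\|^2\leq N=\|U\|^2$ everywhere. Therefore
\[
\E\|Dg_t-U\|^2\leq2N-2\langle\E\,Dg_t,U\rangle\longrightarrow0 .
\]
This is impossible, since $U$ has positive distance from $\cJ_1$.

Conversely, let $\Lip(f)\leq1$. Extend $f$ to $\R^N$ by composing it with the nearest-point projection onto $\Omega$. Then mollify it and multiply it by $1-\eta$ for a small $\eta>0$. The result is smooth, is uniformly close to $f$, and has Jacobians of operator norm at most $1-\eta$. By Theorem~\ref{thm:upper}, some $g\in\cT$ is within $\eta$ of it in $C^1$. Since $\Omega$ is convex, $\Lip(g)\leq1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:law}}
\begin{proof}
The letter $C$ denotes absolute constants. Put $J_g(x)=Dg(x)\diag\bigl((1-x_i^2)/2\bigr)$. This is a product of $2L+2$ matrices:
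\begin{itemize}
\item the diagonal matrix, which has $N\leq nm$ entries;
\item $L+1$ block-diagonal Jacobians of token-wise maps, with at most $nm^2$ entries each;
\item $L$ Jacobians of attention layers, each a fixed function of the $nm$ entries of the layer's input and its $4hsm\leq4m^2$ weights.
\end{itemize}
All these numbers lie in $[-\Lambda,\Lambda]$. Softmax has bounded first and second derivatives, and $nm\leq\Lambda$. So on this box each factor is bounded by $\Lambda^C$ and is $\Lambda^C$-Lipschitz. Thus $J_g(x)$ is a $\Lambda^{CL}$-Lipschitz function of at most $CLnm^2$ numbers in $[-\Lambda,\Lambda]$. The set of all $J_g(x)$, over all $\Lambda$-bounded $g$ and all $x$, therefore has a $\frac1{48}$-net of size at most $e^H$, where $H=CnL^2m^2\log\Lambda\geq n$.

By (F4) and a union bound, with probability at least $1-e^{-H}$ every $A$ in the net satisfies
\[
\langle U,A\rangle\leq\kappa\|A\|,\qquad\text{where }\kappa=\min\bigl(\sqrt N,\ C\sqrt{H/N}\bigr).
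\]
The bound $\sqrt N$ is the Cauchy--Schwarz inequality. On this event, for all $g$ and $x$,
\begin{equation}\label{eq:corr}
\langle U,J_g(x)\rangle\leq\kappa\|J_g(x)\|+\frac{\kappa+\sqrt N}{48}\leq\kappa\|Dg(x)\|+\frac N{24}.
\end{equation}

Integration by parts gives $\E[x_ig_j]=\E[\frac{1-x_i^2}2\,\partial_ig_j]$, so $\E\langle Ux,g(x)\rangle=\E\langle U,J_g(x)\rangle$. Since $\E\|Ux\|^2=N/3$, the accuracy assumption implies $\E\langle Ux,g(x)\rangle\geq N/12$. With \eqref{eq:corr} this yields $\E\|Dg\|\geq N/(24\kappa)$. Hence $\E\|Dg\|/\sqrt N\geq N/(C\sqrt H)$, which is the claimed bound. Finally, $\|Dg\|\leq\sqrt N\Lip(g)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:quant}}
\begin{proof}
Let $\theta$ collect the parameters of $\mathcal E$ and $\SA$. If $m<N$, let $T_\theta(x)$ be the first column of $\SA(\mathcal E(x))$. Otherwise let it consist of $\mX_{:,1}$ and the $hs$ head outputs at token $1$. In both cases $T_\theta$ is a definable family of smooth maps into a space of dimension less than $N$. The first entry of the network has the form $G\circ T_\theta$ with $G$ continuous. By (F1), we can choose a unit vector $v_\theta(x)\in\ker DT_\theta(x)$, definably in $(\theta,x)$.

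We claim that there is $c>0$ such that each $v_\theta$ is $(1/c)$-Lipschitz on some ball of radius $c$ in $\Omega$. Apply (F2) to the graphs of $v_\theta$ over $\Omega$. We obtain at most $C$ maps $(\phi,\psi)$ with $v_\theta\circ\phi=\psi$, such that the images of the maps $\phi$ cover $\Omega$. For one of them, $\int|\det D\phi|\geq2^N/C$. As $D\phi$ is bounded, $|\det D\phi|$ exceeds a fixed positive constant at some point that is at least a fixed distance from the boundary of $(0,1)^N$. As $D^2\phi$ is bounded, the inverse function theorem gives a local inverse with bounded Lipschitz constant on a ball of fixed radius. On that ball $v_\theta=\psi\circ\phi^{-1}$, which proves the claim.

Write $F(x)=\sum_i\varphi(x_i)$, and suppose that $g_t=G_t\circ T_{\theta_t}\to F$ in $L^1$. By uniform approximation we may take $G_t$ smooth, so that $v_{\theta_t}\cdot\nabla g_t=0$. Along a subsequence, the balls of the claim contain a common open ball $O$, and $v_{\theta_t}$ converges uniformly on $O$ to a Lipschitz unit vector field $v$. For a smooth $\zeta$ with compact support in $O$, the functions $\operatorname{div}(\zeta v_{\theta_t})$ are uniformly bounded. Therefore
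\[
\int\zeta\,v_{\theta_t}\cdot\nabla F=\int(g_t-F)\operatorname{div}(\zeta v_{\theta_t})\longrightarrow0 .
\]
Hence $\sum_iv_i(x)\varphi'(x_i)=0$ on $O$. Choose a point of $O$ and an index $i$ with $v_i\neq0$ there. On a short segment through this point in direction $i$,
\[
\varphi'(x_i)=-\sum_{j\neq i}\frac{v_j(x)}{v_i(x)}\,\varphi'(x_j).
\]
The numbers $\varphi'(x_j)$ with $j\neq i$ are constant on the segment, so the right side is Lipschitz in $x_i$. Then $\varphi'$ is differentiable almost everywhere on an interval, a contradiction.
\end{proof}

\section{Technical Lemmas}\label{app:technical}
\subsection{Properties of shifted grids}
For $u\in\R^N$ and a shift $\nu\in[2N]$, define the \emph{corner} $z_\nu(u)\in\Z^N$ and the \emph{label} $j_\nu(u)\in[N]$ by
\[
z_\nu(u)=\Bigl\lfloor u+\frac\nu{2N}\Bigr\rfloor,\qquad
j_\nu(u)\equiv\nu-\sum_{i=1}^Nz_\nu(u)_i\pmod N .
\]
Every entry of $u-z_\nu(u)$ lies in $[-1,1]$. Put $\eta=1/(8N)$, and fix three smooth functions on $\R$:
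\begin{itemize}
\item $\beta\geq0$ is $1$-periodic, equals $1$ within distance $\eta$ of $\Z$, and vanishes at distance at least $2\eta$ from $\Z$;
\item $\tau(t)=\lfloor t\rfloor$ whenever $t$ has distance at least $\eta$ from $\Z$;
\item $\chi\geq0$ satisfies $\chi(0)=1$ and vanishes on $[1,\infty)$.
\end{itemize}
Fix $\xi\in\R^N$ with rationally independent entries. Define the \emph{flag}, the \emph{code} and the \emph{weight} by
\[
t_\nu(u)=\sum_i\beta\Bigl(u_i+\frac\nu{2N}\Bigr),\qquad
c_\nu(u)=\sum_i\xi_i\,\tau\Bigl(u_i+\frac\nu{2N}\Bigr),\qquad
w_\nu(u)=\chi(t_\nu(u)).
\]
The weights are smooth and $\Z^N$-periodic, and
\begin{equation}\label{eq:margin}
w_\nu(u)\neq0\ \Longrightarrow\ \text{every }u_i+\tfrac\nu{2N}\text{ has distance more than }\eta\text{ from }\Z .
\end{equation}
In particular, $w_\nu$ vanishes near every discontinuity of $z_\nu$.

\begin{lem}[Lookup]\label{lem:lookup}
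Let $u$ range over a bounded set, and let $H_z$ be a smooth map for each $z\in\Z^N$. Then $w_\nu(u)H_{z_\nu(u)}(y)$ is a smooth function of $(t_\nu(u),c_\nu(u),y)$.
\end{lem}
\begin{proof}
Only finitely many corners $z$ occur, and the numbers $\xi\cdot z$ are distinct. Let $\ell_z$ be the Lagrange interpolation polynomials for these numbers. If $w_\nu\neq0$, then $c_\nu=\xi\cdot z_\nu$ by \eqref{eq:margin}. So the expression equals $\chi(t_\nu)\sum_z\ell_z(c_\nu)H_z(y)$.
\end{proof}

\begin{lem}[Every label occurs]\label{lem:label}
For every $u\in\R^N$ and $j\in[N]$, there is $\nu\in[2N]$ with $w_\nu(u)=1$ and $j_\nu(u)=j$.
\end{lem}
\begin{proof}
Round each entry of $u$ to a nearest multiple of $1/(2N)$, and call the result $u^*$. For $0\leq\nu\leq2N$, put $H_\nu=\nu-\sum_i\lfloor u^*_i+\nu/(2N)\rfloor$. Then
\[
H_\nu-H_{\nu-1}=1-\#\{i:u^*_i+\nu/(2N)\in\Z\},\qquad H_{2N}=H_0+N .
\]
This integer sequence rises by at most $1$ at a time, so it visits each of $H_0+1,\dots,H_0+N$. One of these values is congruent to $j$ modulo $N$. At the first visit $\nu$ to that value, the increment equals $1$. So every $u_i^*+\nu/(2N)$ has distance at least $1/(2N)$ from $\Z$. Then $u_i+\nu/(2N)$ has the same floor, and has distance at least $1/(4N)=2\eta$ from $\Z$. Hence $j_\nu(u)=j$ and $t_\nu(u)=0$.
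\end{proof}

Write $W=\sum_\nu w_\nu$ and $\bar z=\sum_\nu w_\nu z_\nu$. Lemma~\ref{lem:label} gives $W\geq1$. For a multi-index $\alpha$, define the moment
\[
M_\alpha(u)=\sum_\nu w_\nu(u)\,\bigl(u-z_\nu(u)\bigr)^\alpha .
\]

\begin{lem}[The mean determines the moments]\label{lem:moment}
If $\alpha$ is supported in $I\subseteq[N]$, then $M_\alpha(u)$ is a smooth function of $(u_I,W(u),\bar z(u)_I)$.
\end{lem}
\begin{proof}
Fix $v\in\R^I$, and suppose that $\max_{i\in I}|u_i-v_i|<\eta$. By \eqref{eq:margin}, $z_\nu(u)_I=\lfloor v+\nu/(2N)\rfloor$ whenever $w_\nu(u)\neq0$. The points $\lfloor v+\nu/(2N)\rfloor$ form an increasing chain in $\lfloor v\rfloor+\{0,1\}^I$. The distinct ones are affinely independent, because their successive differences have disjoint supports.

Hence there is an affine function $z\mapsto\ell_0(u_I)+\ell(u_I)\cdot z$, with coefficients polynomial in $u_I$, that equals $(u_I-z)^\alpha$ at all these points. Summing with the weights gives
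\[
M_\alpha(u)=\ell_0(u_I)\,W(u)+\ell(u_I)\cdot\bar z(u)_I
\]
whenever $u_I$ lies in this neighborhood of $v$. A smooth partition of unity on $\R^I$, subordinate to these neighborhoods, combines the local formulas into one.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:super}}
\begin{proof}
Polynomials are dense in $C^k(\Omega)$, so we may assume that $f$ is a polynomial. Write $f_{j\alpha}=\partial^\alpha f_j/\alpha!$. Take two scales $0<\delta\leq\Delta\leq1$. Unprimed quantities $z_\nu,t_\nu,c_\nu,w_\nu,W,\bar z,M_\alpha$ are evaluated at $x/\delta$. Primed quantities are evaluated at $x/\Delta$.

\textbf{The approximant.}
For $j\in[N]$ and $|\alpha|=k$, put
\[
A_j=\sum_{\nu:\ j'_\nu=j}(w'_\nu)^2,\qquad
a_{j\alpha}(x)=\frac1{A_j}\sum_{\nu:\ j'_\nu=j}(w'_\nu)^2f_{j\alpha}(\Delta z'_\nu).
\]
By Lemma~\ref{lem:label}, $A_j\geq1$. By \eqref{eq:margin}, the functions $a_{j\alpha}$ are smooth. They do not depend on $\delta$. Define
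\begin{equation}\label{eq:g}
g_j(x)=\sum_\nu\frac{w_\nu}W\Biggl[\sum_{|\alpha|<k}f_{j\alpha}(\delta z_\nu)(x-\delta z_\nu)^\alpha+\sum_{|\alpha|=k}a_{j\alpha}(x)(x-\delta z_\nu)^\alpha\Biggr].
\end{equation}

\textbf{The error.}
Constants $C$ may depend on $f,N,k$, and constants $C_\Delta$ also on $\Delta$. Fix $x\in\Omega$ and $\nu$. Either $w_\nu$ vanishes near $x$, or $y=\delta z_\nu$ is constant near $x$. In the latter case, the bracket in \eqref{eq:g} minus $f_j(x)$ equals
\[
e_\nu(x)=\Biggl[\sum_{|\alpha|\leq k}f_{j\alpha}(y)(x-y)^\alpha-f_j(x)\Biggr]+\sum_{|\alpha|=k}\bigl(a_{j\alpha}(x)-f_{j\alpha}(y)\bigr)(x-y)^\alpha .
\]
Consider a derivative of order $l\leq k$. Since $\|x-y\|\leq C\delta$, Taylor's theorem bounds that of the first term by $C\delta^{k+1-l}$. The number $a_{j\alpha}(x)$ is an average of values of $f_{j\alpha}$ at points within $C\Delta$ of $y$, so $|a_{j\alpha}(x)-f_{j\alpha}(y)|\leq C\Delta$. In the second term, the part in which no derivative falls on $a_{j\alpha}$ is thus at most $C\Delta\delta^{k-l}$. The other parts are at most $C_\Delta\delta^{k-l+1}$. Hence
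\[
\|D^le_\nu(x)\|\leq(C\Delta+C_\Delta\delta)\,\delta^{k-l}.
\]
The ratios $w_\nu/W$ sum to $1$ and are fixed smooth periodic functions of $x/\delta$. Their derivatives of order $l$ are therefore at most $C\delta^{-l}$. Applying the Leibniz rule to $g_j-f_j=\sum_\nu(w_\nu/W)e_\nu$ gives
\[
\|g-f\|_{C^k}\leq C\Delta+C_\Delta\delta .
\]
This is less than $\epsilon$ if we choose first $\Delta$ and then $\delta$ small enough.

\textbf{The six steps.}
We rewrite \eqref{eq:g} as $g_j=(P_j+T_j/A_j)/W$, where
\begin{align*}
P_j&=\sum_\nu w_\nu\sum_{|\alpha|<k}f_{j\alpha}(\delta z_\nu)(x-\delta z_\nu)^\alpha,\\
E_\nu&=w'_\nu\,\delta^k\sum_{|\alpha|=k}f_{j'_\nu\alpha}(\Delta z'_\nu)\,M_\alpha,
\qquad T_j=\sum_{\nu:\ j'_\nu=j}w'_\nu E_\nu .
\end{align*}
Partition the shifts $[2N]$ into groups $\Gamma_1,\dots,\Gamma_B$ of size at most $2b$. Assign each $\alpha$ with $|\alpha|<k$ to one tuple in $[B]^{k-1}$ whose blocks cover its support. Assign each $\alpha$ with $|\alpha|=k$ to one such tuple in $[B]^k$. Below, $G\in[B]$ indexes groups and $J,J_1,\dots,J_k\in[B]$ index blocks.
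\begin{enumerate}
\item Form $V_G=(t_\nu,c_\nu,t'_\nu,c'_\nu)_{\nu\in\Gamma_G}$. Flags and codes are sums over coordinates. Gate $(G,J)$ reads $x_{I_J}$ and contributes the terms with $i\in I_J$.
\item Form $Q_J=(W,\bar z_{I_J})$. Gate $(G,J)$ reads $V_G$ and contributes the terms with $\nu\in\Gamma_G$.
\item Form $(P_j)_{j\in I_J}$. Gate $(G,J,J_1,\dots,J_{k-1})$ reads $V_G$ and $x_{I_{J_1}},\dots,x_{I_{J_{k-1}}}$. It contributes the terms with $\nu\in\Gamma_G$ and $\alpha$ assigned to $(J_1,\dots,J_{k-1})$.
\item Form $(E_\nu)_{\nu\in\Gamma_G}$. Gate $(G,J_1,\dots,J_k)$ reads $V_G$, and reads $x_{I_{J_l}}$ and $Q_{J_l}$ for $l\in[k]$. It contributes the terms with $\alpha$ assigned to $(J_1,\dots,J_k)$. By Lemma~\ref{lem:moment}, these $M_\alpha$ are smooth functions of what it reads.
\item Form $(T_j,A_j)_{j\in I_J}$. Gate $(G,J)$ reads $V_G$ and $(E_\nu)_{\nu\in\Gamma_G}$, and contributes the terms with $\nu\in\Gamma_G$.
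\item Gate $J$ reads the $J$-th vectors of steps 2, 3 and 5, and outputs $(g_j)_{j\in I_J}$. It divides by using a smooth function that equals $1/t$ for $t\geq1$.
\end{enumerate}
The gates of steps 2 to 5 are smooth by Lemma~\ref{lem:lookup}, since a label is determined by its shift and its corner. Every vector has dimension at most $8b$, and every gate reads at most $2k+1$ vectors. Because $k\geq1$, each step has at most $B^{k+1}$ gates.
\end{proof}

\section{Extension to ReLU Networks}\label{app:relu}
With ReLU feed-forward layers, Theorem~\ref{thm:lower} holds for almost every $x$, and both parts of Corollary~\ref{cor:robust} hold as stated.

For the lower bounds, declare each neuron at each token to be on or off. Each of the finitely many choices gives a member of $\cT^+$ with affine token-wise maps, whose pre-activations are real analytic in $x$. Remove the zero sets of all such pre-activations that do not vanish identically. This removes a closed null set. By induction on the layers, the ReLU network coincides near every remaining point with one of these members of $\cT^+$. So its $k$-th derivative lies in $\cJ_k$ almost everywhere, which is all that the two proofs use.

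For the upper bound in Corollary~\ref{cor:robust}, start from a smooth Transformer with Lipschitz constant strictly less than $1$. The proof provides one if we use $C^1$ error $\eta/2$. Replace $\sigma$ by a fine piecewise linear interpolant on a large interval. This interpolant is a one-hidden-layer ReLU network, and it converges to $\sigma$ in the Lipschitz norm on that interval. The other operations are smooth, so the whole network converges in the Lipschitz norm on $\Omega$.

\end{document}
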